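# A Short Proof of Sure Screening by Conditional Distance Correlation, under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Screening genetic markers in the presence of confounders calls for a conditional measure of dependence. Wen, Pan, Huang and Wang (2018) rank $p$ predictors by a kernel estimate of the average conditional distance correlation. They state an exponential bound for errors of size $n^{-\kappa}$ and a sure screening property. We show that their theorem is false as stated, and we give a short proof of a corrected version. We add a kernel envelope, which the Gaussian kernel satisfies, and we require the conditional distance variances to be bounded away from zero and to obey the same Lipschitz condition as the covariance. If the $q$-dimensional confounder has an exponential moment and $\kappa<1/(q+1)$, their error bound then holds with bandwidth $h=n^{-\kappa}/\log n$. For a scalar confounder this is the whole range $\kappa<1/2$. Sure screening follows under their signal condition if the retained model is at least as large as the active set and $\log p=o(n^{(1-2\kappa)/3})$. For $1/(q+1)<\kappa<1/2$, we give a model in which the error bound fails for every $h\le1$ with $nh^q\to\infty$.

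*Key words and phrases:* Bandwidth; Bounded Differences; Conditional Distance Correlation; Confounding; Feature Screening.

## 1. Introduction

A genomic study may record thousands of markers on fewer than a hundred subjects. A marker can appear related to the outcome merely because both vary with a covariate such as age. A screening rule should therefore measure the dependence that remains once such covariates are held fixed, and its error must be controlled for all markers at once.

Fan and Lv (2008) introduced sure independence screening for linear models. Li et al. (2012) removed the model by using the distance correlation of Székely et al. (2007). Liu et al. (2014) and Zhou et al. (2018) screened by conditional correlations. Wen et al. (2018) based their procedure, CDC-SIS, on the conditional distance correlation of Wang et al. (2015). The usual analysis of such procedures breaks the statistic into several moments and proves a tail bound for each, through $U$-statistics in the case of distance covariance. In the conditional case this is done at every evaluation point, and the pieces are then reassembled.

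In this paper, we treat the averaged statistic as a single function of the sample. A counting argument shows that one observation receives bounded total weight from all the local estimates together, whatever the bandwidth. The bounded differences inequality then gives the exponential tail, and a Taylor expansion gives the bias. No $U$-statistic inequality, density estimate or union bound over evaluation points is needed.

**Theorem 1 of Wen et al. (2018) cannot be proved as stated, because both of its assertions have counterexamples.** We prove its conclusions, with the same exponents, after adding conditions on the kernel and the conditional distance variances and restricting the bandwidth. The screening assertion also needs restrictions on the model size and on $p$. We quote the theorem from the accepted manuscript. We did not have access to the online supplement containing its proof, and we use nothing from it.

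The ingredients have precedents. The counting argument adapts the covering arguments of Devroye and Wagner (1980) and Spiegelman and Sacks (1980); see also Devroye and Krzyżak (1989) and Györfi et al. (2002, Chapter 5). The inequality of McDiarmid (1989) was applied to kernel plug-in functionals by Singh and Póczos (2014). It was applied to nearest-neighbor measures of conditional dependence by Azadkia and Chatterjee (2021), and Huang et al. (2022) give related concentration results. Truncation at level $n^\gamma$ comes from Li et al. (2012).

Section 2 describes the procedure, and Section 3 states the corrected theorem. Section 4 gives the counterexamples, and Section 5 lists what is left open. The proof of the theorem is in Appendix A.

## 2. Screening by Conditional Distance Correlation

Let $Y$ be a response vector, $X_1,\dots,X_p$ predictor vectors, and $Z\in\mathbb R^q$ the confounder. The active set $\mathcal A$ consists of those $r$ for which $X_r$ and $Y$ are not conditionally independent given $Z$.

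For four points $(x_j,y_j)$, put
$$
D_x=\|x_1-x_2\|+\|x_3-x_4\|-\|x_1-x_3\|-\|x_2-x_4\|,
$$
and define $D_y$ likewise. This is the four-point kernel used by Lyons (2013) and Wang et al. (2015). For a law $P$ of $(X,Y)$ with finite second moments, let
$$
H=\tfrac14\,(D_xD_y,\;D_x^2,\;D_y^2),\qquad \theta(P)=(\theta_0,\theta_1,\theta_2)=\int H\,dP^{\otimes4}.
$$
For independent copies $(X,Y),(X',Y'),(X'',Y'')$, expanding the product gives
$$
\theta_0=E\|X-X'\|\|Y-Y'\|+E\|X-X'\|\,E\|Y-Y'\|-2E\|X-X'\|\|Y-Y''\|.
$$
This is the squared distance covariance (Székely et al., 2007, Remark 3). Similarly, $\theta_1$ and $\theta_2$ are the squared distance variances.

By the Cauchy–Schwarz inequality, $\theta(P)$ lies in the convex cone
$$
\Gamma=\{\theta:\ \theta_1,\theta_2\ge0,\ \theta_0^2\le\theta_1\theta_2\}.
$$
The squared distance correlation is $\Phi(\theta)=\theta_0/\sqrt{\theta_1\theta_2}$, with $\Phi=0$ when $\theta_1\theta_2=0$.

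Let $P_{r,z}$ be the conditional law of $(X_r,Y)$ given $Z=z$. Given an i.i.d. sample of size $n$, a kernel $K$ and a nonrandom bandwidth $h$, set
$$
w_{ki}=\frac{K\{(Z_i-Z_k)/h\}}{\sum_{j=1}^nK\{(Z_j-Z_k)/h\}},\qquad \hat P_{r,k}=\sum_{i=1}^nw_{ki}\,\delta_{(X_{ir},Y_i)}.
$$
The marginal utility and its estimate are
$$
\rho_r^*=E\,\Phi\{\theta(P_{r,Z})\},\qquad \hat\rho_r^*=\frac1n\sum_{k=1}^n\Phi\{\theta(\hat P_{r,k})\}.
$$
These are the quantities of Wen et al. (2018), since their symmetrization of the four-point kernel and their normalizing factor do not affect the ratio. Note that $\rho_r^*=0$ for $r\notin\mathcal A$. CDC-SIS retains the set $\hat{\mathcal M}_{d_n}$ of indices of the $d_n$ largest estimates.

## 3. Theoretical Properties

Define
$$
g_r(z_1,\dots,z_4)=\int H\,d(P_{r,z_1}\otimes\cdots\otimes P_{r,z_4}).
$$
Conditions involving $z$ are required at all points of a set that contains $Z$ with probability one. All constants are uniform in $r$, $p$ and $n$. Wen et al. (2018) assume the following.

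**(C1)** $K$ is a bounded probability density with mean zero and finite second moment.

**(C2)** For some $s_0>0$, the moments $E\exp(s_0\|X_r\|^2)$ and $E\exp(s_0\|Y\|^2)$ are bounded.

**(C3)** The first coordinate of $g_r$ is Lipschitz in $z_1$.

**(C4)** $\min_{r\in\mathcal A}\rho_r^*\ge2cn^{-\kappa}$ for some $c>0$ and $0\le\kappa<1/2$.

Their theorem supposes $h=O(n^{-\kappa/(2q)})$ and $0<\gamma<1/2-\kappa$. With
$$
\Delta_n'=\exp(-c_1n^{1-2(\gamma+\kappa)})+n^4\exp(-c_2n^\gamma),
$$
it asserts under (C1)–(C3) that
$$
\mathrm{pr}\Big(\max_{r\le p}|\hat\rho_r^*-\rho_r^*|\ge cn^{-\kappa}\Big)\le p\Delta_n'+o(1).\tag{3.1}
$$
Under (C4) as well, it asserts that
$$
\mathrm{pr}(\mathcal A\subseteq\hat{\mathcal M}_{d_n})\ge1-n|\mathcal A|\Delta_n'-|\mathcal A|\exp(-c_3n^{1-2\kappa})+o(1).\tag{3.2}
$$

We add two conditions.

**(C5)** For some $\alpha\in(0,1]$, we have $\alpha\,1(\|u\|\le\alpha)\le K(u)\le\alpha^{-1}(1+\|u\|)^{-q-2}$.

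**(C6)** The other two coordinates of $g_r$ are also Lipschitz in $z_1$, and $\theta_1(P_{r,z}),\theta_2(P_{r,z})\ge\delta$ for some $\delta>0$.

Condition (C5) follows from (C1) whenever $K$ is a nonincreasing function of $\|u\|$, because then $\|u\|^{q+2}K(u)\le C\int\|v\|^2K(v)\,dv$. It therefore holds for the Gaussian kernel with which CDC-SIS was proposed. Condition (C6) controls the denominator of the correlation, on which the original conditions place no lower bound. Liu et al. (2014) use an analogous lower bound.

Partition $\mathbb R^q$ into a grid of cubes of side $h$, and let $N$ be the number of cubes that contain a sample point $Z_i$. Put
$$
\beta_n=h+\frac{(\log n)^2\,EN}{n},\qquad \Delta_n=\exp(-c_1n^{1-2(\gamma+\kappa)})+n\exp(-c_2n^\gamma).
$$

**Theorem 1.** *Assume (C1)–(C3), (C5) and (C6). Fix $c>0$, $0\le\kappa<1/2$ and $0<\gamma<1/2-\kappa$. There are positive constants $C_0,c_1,c_2,n_0$ such that, for all $n\ge n_0$, all $h>0$ and all $r$,*
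$$
\mathrm{pr}\big(|\hat\rho_r^*-\rho_r^*|\ge\tfrac12cn^{-\kappa}+C_0\beta_n\big)\le\Delta_n.\tag{3.3}
$$
*If moreover $C_0\beta_n\le\frac12cn^{-\kappa}$, then:*

*(i) $\mathrm{pr}(\max_{r\le p}|\hat\rho_r^*-\rho_r^*|\ge cn^{-\kappa})\le p\Delta_n$;*

*(ii) under (C4), $\mathrm{pr}(\hat\rho_r^*>cn^{-\kappa}\text{ for all }r\in\mathcal A)\ge1-|\mathcal A|\Delta_n$;*

*(iii) under (C4) and $d_n\ge|\mathcal A|$, $\mathrm{pr}(\mathcal A\subseteq\hat{\mathcal M}_{d_n})\ge1-p\Delta_n$.*

The law of $Z$ enters only through $EN$, and $Z$ need not have a density.

**Corollary 1.** *Assume (C1)–(C3), (C5), (C6) and $E\exp(s\|Z\|)<\infty$ for some $s>0$. Let $0\le\kappa<1/(q+1)$ and $h=n^{-\kappa}/\log n$. Then (3.1) holds for every $0<\gamma<1/2-\kappa$. If also (C4) holds, $d_n\ge|\mathcal A|$ and $\log p=o(n^{(1-2\kappa)/3})$, then so does (3.2).*

This bandwidth is among those allowed by the original statement. When $q=1$, the corollary covers all the original values of $\kappa$ and $\gamma$. The growth condition on $p$ is essentially the one under which (3.1) is informative, since $\min\{\gamma,1-2\gamma-2\kappa\}\le(1-2\kappa)/3$. Part (ii) shows that a bound free of $p$ is available for the thresholding rule of Li et al. (2012).

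## 4. Counterexamples

### 4.1 General Setting

Let $Z$ be uniform on $[0,1]^q$, with first coordinate $U$. Independently of $Z$, let $S$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Put
$$
Y=|S|,\qquad X_1=S+U,
$$
and let $X_2,X_3,\dots$ be i.i.d. Bernoulli$(1/2)$, independent of $(Z,S)$.

All variables are bounded and depend on $Z$ only through a shift, so (C2) and the Lipschitz conditions hold. The squared conditional distance variances are $5/16$ for $X_1$ and $1/4$ for the other variables. Also $\mathcal A=\{1\}$ and $\rho_1^*=1/\sqrt5$; see Appendix B. Thus (C4) and (C6) hold with $c=1/5$ and $\delta=1/8$. We take any kernel satisfying (C1) and (C5), and $h\le1$, so that $N\le Ch^{-q}$.

### 4.2 Examples

EXAMPLE 1 (The bandwidth). Let $p=2$ and $nh^q\to\infty$. Appendix B proves that, for some $c_0>0$,
$$
\max_{r\le2}|\hat\rho_r^*-\rho_r^*|\ge c_0\Big(h+\frac1{nh^q}\Big)-O_P(n^{-1/2}).\tag{4.1}
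$$
Take $0<\kappa<1/2$ and $h=n^{-\kappa/(2q)}$. The left side of (3.1) then tends to one, while its right side tends to zero. So (3.1) is false for every $q$, even with (C5) and (C6) added.

Since $h+1/(nh^q)\ge n^{-1/(q+1)}$, the same failure occurs for every $h\le1$ with $nh^q\to\infty$ when $1/(q+1)<\kappa<1/2$. In this model, (4.1) also matches the bias term of Theorem 1 up to the factor $(\log n)^2$.

EXAMPLE 2 (The number of predictors). Let $p=4^n$ and $d_n<n$, and take any $h$ with $\beta_n\to0$, such as that of Corollary 1. By (3.3), $\hat\rho_1^*\to1/\sqrt5$ in probability, while the statistic of a predictor equal to $Y$ tends to one.

Given the responses, each $X_r$ with $r\ge2$ agrees with $Y$ on the whole sample with probability $2^{-n}$, independently over $r$. With probability tending to one, at least $n$ of them do so, and these all outrank $X_1$. The left side of (3.2) therefore tends to zero, while its right side tends to one. Some restriction on $p$ is unavoidable.

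EXAMPLE 3 (Small conditional variances). Use the Gaussian kernel and any $h$ with $\beta_n\to0$. For $0<\varepsilon\le1$, consider the predictor
$$
X^\varepsilon=\varepsilon(2Y-1)\sin(U/\varepsilon).
$$
It is bounded by one and is $1$-Lipschitz in $U$. Hence (C2), (C3) and the Lipschitz part of (C6) hold uniformly in $\varepsilon$. Given $Z$, it is almost surely an invertible affine function of $Y$, so its utility is one.

The estimate is unchanged if $X^\varepsilon$ is divided by $\varepsilon$. As $\varepsilon\to0$, the triple $(Z,Y,X^\varepsilon/\varepsilon)$ converges in law to $(Z,Y,V)$, where $V$ is the sine of a uniform angle independent of $(Z,Y)$. For fixed $n$, the estimate is bounded, and it is continuous at almost every sample from this limit. Its mean therefore converges to the mean of the estimate for $V$. By (3.3), that mean tends to zero as $n\to\infty$.

We can thus choose $\varepsilon_n$ so that the estimate for $X^{\varepsilon_n}$ at sample size $n$ tends to zero in probability. Taking $p=n$ and the predictors $X^{\varepsilon_1},\dots,X^{\varepsilon_n}$ contradicts (3.1). So the lower bound in (C6) cannot simply be dropped.

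## 5. Discussion

Under (C1)–(C3), (C5) and (C6), the exponential terms claimed for CDC-SIS are valid at every bandwidth, provided the bias $C_0\beta_n$ is added to the error. The bias is what restricts the bandwidth and, when $q\ge2$, the range of $\kappa$.

We have not shown that (C5), the Lipschitz part of (C6), or the growth rate of $p$ in Corollary 1 is the weakest possible requirement. The boundary case $\kappa=1/(q+1)$ for $q\ge2$ is not settled here, and bandwidths chosen from the data are not covered.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Fix $r$ and drop it from the notation. The letter $C$ denotes constants that do not depend on $r,p,n$ or $h$. Put
$$
\sigma_k=\sum_iw_{ki}^2,\qquad R=1+\max_{i\le n}\big(\|X_i\|^2+\|Y_i\|^2\big).
$$
Condition (C2) and the Cauchy–Schwarz and Markov inequalities give the first bound below. The second follows from $|D_x|\le2\sum_j\|x_j\|$:
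$$
\pi_M:=\mathrm{pr}(R>M)\le Cne^{-s_0M/2},\qquad \|H\|\le4\sum_{j=1}^4\big(\|x_j\|^2+\|y_j\|^2\big).\tag{A.1}
$$

We first place $\Phi$ between two smooth functions. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,\delta/2]$ and to one on $[\delta,\infty)$. Define
$$
\Phi_\pm(\theta)=\theta_0\,\frac{\eta(\theta_1)}{\sqrt{\theta_1}}\,\frac{\eta(\theta_2)}{\sqrt{\theta_2}}\ \pm\ \{1-\eta(\theta_1)\eta(\theta_2)\},
$$
where the quotients are zero wherever $\eta$ vanishes. On $\Gamma$ we have $-1\le\Phi_-\le\Phi\le\Phi_+\le1$, and $\Phi_\pm=\Phi$ when $\theta_1,\theta_2\ge\delta$.

The function $\eta(t)/\sqrt t$ and its first two derivatives are at most $C(1+t)^{-1/2}$ in absolute value for $t\ge0$. Since $|\theta_0|\le\sqrt{\theta_1\theta_2}$, the first and second derivatives of $\Phi_\pm$ are bounded on the convex set $\Gamma$.

For a function $\Psi$ on $\Gamma$, write $F_\Psi=n^{-1}\sum_k\Psi\{\theta(\hat P_k)\}$, and let $F_\pm=F_{\Phi_\pm}$. Then
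$$
F_-\le\hat\rho^*\le F_+.\tag{A.2}
$$

**Lemma 1.** *For every configuration $Z_1,\dots,Z_n$ and every $i$,*
$$
\sum_kw_{ki}\Big(1+\frac{\|Z_i-Z_k\|}{h}\Big)\le C,\qquad \sum_k\sigma_k\le CN.
$$

*Proof.* Rescale so that $h=1$. Split each grid cube into a fixed number of congruent cubic cells of diameter at most $\alpha$. If $Z_k$ lies in a cell $Q$ holding $n_Q$ sample points, then by (C5) the denominator of $w_{ki}$ is at least $\alpha n_Q$. Hence
$$
w_{ki}\le\alpha^{-2}n_Q^{-1}(1+\|Z_i-Z_k\|)^{-q-2}.
$$
The $n_Q$ points of $Q$ therefore contribute at most $\alpha^{-2}\{1+\mathrm{dist}(Z_i,Q)\}^{-q-1}$ to the first sum. These bounds have a bounded sum over all cells. Since $\sigma_k\le\max_iw_{ki}\le\alpha^{-2}/n_Q$, each occupied cell contributes at most $\alpha^{-2}$ to the second sum. ∎

We use McDiarmid's (1989) inequality. If a function $f$ of $n$ independent variables changes by at most $\ell$ when any one variable is changed, then $\mathrm{pr}(f-Ef\ge t)\le\exp\{-2t^2/(n\ell^2)\}$ for $t>0$.

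**Lemma 2.** *Let $\Psi:\Gamma\to[-1,1]$ be Lipschitz. For $M\ge1$ with $\pi_M<1$, for $t>0$, and for either sign,*
$$
\mathrm{pr}\{\pm(F_\Psi-EF_\Psi)\ge t+2\pi_M\}\le\pi_M+\exp\{-nt^2/(CM^2)\},
$$
*where $C$ may depend on the Lipschitz constant.*

*Proof.* Condition on $\{R\le M\}$. This event restricts each observation separately, so the observations remain independent. On this event, $\|H\|\le16M$ at all sample quadruples.

Fix $i$. For $k\ne i$, write
$$
\hat P_k=(1-w_{ki})Q_k+w_{ki}\,\delta_{(X_i,Y_i)},
$$
where $Q_k$ is the kernel-weighted law at $Z_k$ of the other $n-1$ observations. It is well defined because $K(0)>0$. The measure $\hat P_k^{\otimes4}$ is a mixture that gives weight $(1-w_{ki})^4\ge1-4w_{ki}$ to $Q_k^{\otimes4}$. Hence $\|\theta(\hat P_k)-\theta(Q_k)\|\le CMw_{ki}$. By Lemma 1,
$$
\Big|F_\Psi-\frac1n\sum_{k\ne i}\Psi\{\theta(Q_k)\}\Big|\le\frac1n+\frac{CM}{n}\sum_kw_{ki}\le\frac{CM}{n}.
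$$
The subtracted sum does not involve $(X_i,Y_i,Z_i)$. So McDiarmid's inequality applies to the conditional law with $\ell=CM/n$. Finally, $|F_\Psi|\le1$ gives $|E(F_\Psi\mid R\le M)-EF_\Psi|\le2\pi_M$. ∎

Let $\bar P_k=\sum_iw_{ki}P_{Z_i}$, and let $\bar F_\pm=n^{-1}\sum_k\Phi_\pm\{\theta(\bar P_k)\}$.

**Lemma 3.** *We have $|EF_\pm-E\bar F_\pm|\le CE(R^2N)/n$ and $|E\bar F_\pm-\rho^*|\le Ch$.*

*Proof.* Fix $k$ and condition on $\mathbf Z=(Z_1,\dots,Z_n)$. For $I=(i_1,\dots,i_4)$, let $w_I=\prod_jw_{ki_j}$. Let $H_I$ and $g_I$ be the values of $H$ and $g$ at the observations indexed by $I$. Then
$$
\theta(\bar P_k)=\sum_Iw_Ig_I,\qquad e:=\theta(\hat P_k)-\theta(\bar P_k)=\sum_Iw_I(H_I-g_I).
$$
By (A.1), $E(\|H_I-g_I\|^2\mid\mathbf Z)\le CE(R^2\mid\mathbf Z)$ for every $I$.

If the four indices in $I$ are distinct, $H_I-g_I$ has conditional mean zero. If the eight indices in $I$ and $J$ are distinct, the two corresponding terms are also conditionally independent. Two independent indices drawn with probabilities $w_{k1},\dots,w_{kn}$ coincide with probability $\sigma_k$. So the remaining $I$ have total weight at most $6\sigma_k$, and the remaining pairs $(I,J)$ have total weight at most $28\sigma_k$. Since $R\ge1$, it follows that
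$$
\|E(e\mid\mathbf Z)\|+E(\|e\|^2\mid\mathbf Z)\le C\sigma_kE(R^2\mid\mathbf Z).
$$
Taylor's formula at the $\mathbf Z$-measurable point $\theta(\bar P_k)\in\Gamma$ now gives
$$
\big|E\Phi_\pm\{\theta(\hat P_k)\}-E\Phi_\pm\{\theta(\bar P_k)\}\big|\le CE(\sigma_kR^2).
$$
Averaging over $k$ and applying Lemma 1 proves the first claim.

The kernel $H$ is invariant under the permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$. By (C3) and (C6), $g$ is therefore Lipschitz in each of its four arguments. Since $\theta(P_{Z_k})=g(Z_k,Z_k,Z_k,Z_k)$,
$$
\frac1n\sum_k\|\theta(\bar P_k)-\theta(P_{Z_k})\|\le\frac Cn\sum_i\sum_kw_{ki}\|Z_i-Z_k\|\le Ch,
$$
again by Lemma 1. The functions $\Phi_\pm$ are Lipschitz on $\Gamma$, and (C6) gives $E\Phi_\pm\{\theta(P_{Z_k})\}=\rho^*$. The second claim follows. ∎

**Proof of Theorem 1.** By (A.1), there is a constant $C_1$ with $E\{R^2\,1(R>C_1\log n)\}\le1/n$ for large $n$. Since $1\le N\le n$,
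$$
E(R^2N)\le(C_1\log n)^2EN+1\le C(\log n)^2EN.
$$
Lemma 3 thus gives $|EF_\pm-\rho^*|\le C\beta_n$.

Take $M=n^\gamma$ and $t=\frac12cn^{-\kappa}$. For large $n$ we have $2\pi_M\le1/n\le\beta_n$. Apply Lemma 2 to the upper tail of $F_+$ and the lower tail of $F_-$. By (A.2), with $C_0$ large enough,
$$
\mathrm{pr}\big(|\hat\rho^*-\rho^*|\ge t+C_0\beta_n\big)\le2\exp\{-c^2n^{1-2(\gamma+\kappa)}/(4C)\}+Cn\exp(-s_0n^\gamma/2).
$$
For suitable $c_1,c_2$ and all large $n$, the right side is at most $\Delta_n$. This is (3.3).

Union bounds over $r\le p$ and over $r\in\mathcal A$ give (i) and (ii). Outside the event in (i), condition (C4) puts every active estimate above $cn^{-\kappa}$, while every inactive estimate lies below it. The active predictors then occupy the first $|\mathcal A|$ ranks, which proves (iii). ∎

**Proof of Corollary 1.** For large $C$, the expected number of $Z_i$ outside the ball of radius $C\log n$ is at most one. Hence $EN\le C(h^{-1}\log n)^q$. Since $\kappa(q+1)<1$, we get $\beta_n=o(n^{-\kappa})$, and (i) implies (3.1).

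Now apply (iii) with $\gamma=(1-2\kappa)/3$. The growth condition gives $p\Delta_n\to0$. Thus $\mathrm{pr}(\mathcal A\subseteq\hat{\mathcal M}_{d_n})=1-o(1)$, which implies (3.2) for every admissible $\gamma$. ∎

## Appendix B. Calculations for Section 4

*The smoothed law of $(X_1,Y)$.* Let $X=S+V$, where $V\in[0,1]$ is independent of $S$. Use primes for independent copies, and put $m=E|V-V'|\le1/2$ and $T=2Y-1$. Since $|V-V'|\le1$,
$$
E(|X-X'|\mid S,S')=|S-S'|+m\,1(S=S').
$$
Let $A$ and $B$ be the doubly centered versions of $|X-X'|$ and $|Y-Y'|$, obtained by subtracting the two conditional means and adding the overall mean. Expanding shows that $\theta=(EAB,EA^2,EB^2)$. Centering the last display gives
$$
E(A\mid S,S')=-\tfrac18\{(2-3m)\,TT'+(4-2m)\,2SS'\},\qquad B=-\tfrac12TT'.
$$
The variables $TT'$ and $2SS'$ are orthonormal. Hence
$$
\theta_0=\frac{2-3m}{16},\qquad \theta_1\ge\frac{(2-3m)^2+(4-2m)^2}{64}>\frac18,\qquad \theta_2=\frac14.
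$$
The lower bound on $\theta_1$ is Jensen's inequality, and it is an equality when $V$ is constant. In that case $\theta_1=5/16$ and $\Phi=1/\sqrt5$, as used in Section 4.1.

In general, put $x=(2-3m)/(4-2m)$, so that $0<x\le(1-m)/2$. The derivative of $x/\sqrt{1+x^2}$ exceeds $2/3$ on $[0,1/2]$. Therefore
$$
\Phi_+(\theta)=\Phi(\theta)\le\frac{x}{\sqrt{1+x^2}}\le\frac1{\sqrt5}-\frac m3.\tag{B.1}
$$
This applies to $\bar P_{1,k}$ with $m=m_k=\sum_{i,j}w_{ki}w_{kj}|U_i-U_j|$.

*The weights.* Put $\lambda=nh^q\to\infty$, and let $a$ denote positive constants that may change from line to line. Given $Z_k$, choose a cube inside $[0,1]^q$ with a corner at $Z_k$ and side $h\min(1/2,\alpha/\sqrt q)$. Cut it into three equal slabs along the first coordinate.

By Chebyshev's inequality, each outer slab holds at least $a\lambda$ sample points with probability tending to one, uniformly in $Z_k$. The kernel is at least $\alpha$ at these points. The denominator of $w_{ki}$ has conditional mean at most $K(0)+\lambda$, so for large $n$ it is at most $8\lambda$ with probability at least $3/4$. Hence, for large $n$ and with probability at least $1/2$,
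$$
m_k\ge ah,\qquad \sigma_k\ge a/\lambda,\qquad \max_iw_{ki}\le1/2.\tag{B.2}
$$

*Proof of (4.1).* Here $R\le6$, so Lemma 2 gives $F_\Psi-EF_\Psi=O_P(n^{-1/2})$. For $r=1$, combine (B.1), (B.2) and the first part of Lemma 3 to obtain
$$
\rho_1^*-\hat\rho_1^*\ge\rho_1^*-F_+\ge ah-C/\lambda-O_P(n^{-1/2}).\tag{B.3}
$$

For $r=2$, put $\xi_i=2X_{i2}-1$ and $T_i=2Y_i-1$. For binary variables, $\theta_0$ is four times the squared covariance and $\theta_1,\theta_2\le1/4$. Thus $\Phi\ge\theta_0$, and
$$
\theta_0(\hat P_{2,k})=\frac14\Big\{\sum_iw_{ki}(1-w_{ki})\,\xi_iT_i-\sum_{i\ne j}w_{ki}w_{kj}\,\xi_iT_j\Big\}^2.
$$
The products $\xi_iT_j$ are orthonormal given $\mathbf Z$. On the event (B.2), the conditional mean of this expression is therefore at least $\sigma_k/16$. Lemma 2 with $\Psi=\min(|\theta_0|,1)$ gives
$$
\hat\rho_2^*-\rho_2^*=\hat\rho_2^*\ge a/\lambda-O_P(n^{-1/2}).\tag{B.4}
$$
Adding a sufficiently large constant multiple of (B.4) to (B.3) proves (4.1). ∎
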